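\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf The Order of the Knots and the Precision\\ of Fast Computations with Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical tree algorithms recover a polynomial from its $n$ roots, evaluate it at $n$ knots, and interpolate it in $O(n\log^2 n)$ arithmetic operations. They are regarded as numerically unstable, but they leave the order of the knots free. We ask how much of the instability survives the best order. We construct an order, at the same asymptotic cost, in which the product tree loses only $O(\log n)$ bits of normwise relative accuracy for arbitrary complex roots. For distinct knots in the unit disc, interpolation in this order loses $O(\log(n\kappa))$ bits, where $\kappa$ is the condition number of the Vandermonde matrix. For knots in the unit disc, evaluation loses $O(\log(nG_*))$ bits, where $G_*$ is the least growth factor of the remainders over all orders. The last two bounds assume that each Newton step in a polynomial division is performed twice. We determine $\log G_*$ from the logarithmic potential of the knots, up to a factor of 7 and a term $O(\log n)$. For independent uniform knots on the unit circle, $n^{-1/2}\ln G_*$ converges in distribution to $\pi/2$ times the range of a Brownian bridge. Thus reordering cures the product tree and interpolation, but in general it does not cure evaluation.
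\end{abstract}

\section{Introduction}

\subsection{The background and our progress}

The classical fast algorithms for polynomials \cite{F72}, \cite{H72}, \cite{MB72} place $n$ knots at the leaves of a binary tree and then multiply or divide polynomials along its edges. They use $O(n\log^2 n)$ arithmetic operations and have a poor numerical reputation. Pan \cite{P17} calls their instability inherent, reports evaluation errors above $10^{53}$ at degree 128, and replaces them with approximation algorithms based on Cauchy matrices and the Fast Multipole Method.

The input of the problem, however, is a set of knots, whereas the input of the algorithm is a list. For the roots of unity, the natural order produces exponentially large remainders, and the bit-reversed order produces the FFT. This suggests the following question.

\medskip
\noindent{\em For a given set of knots, how much of the instability remains when they are put in the best order, and can such an order be found fast?}
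\medskip

We construct a single order, which we call {\em balanced}, in $O(n\log^2 n)$ operations with integers of $O(\log n)$ bits (Theorem \ref{thorder}). On the unit circle it is enough to sort the knots by their arguments and to apply bit reversal. Our results are as follows. All errors are normwise, in the floating-point model of Section \ref{sround}.

\begin{itemize}
\item {\em Coefficients from the roots.} In the balanced order the product tree loses $O(\log n)$ bits, for arbitrary complex roots (Theorem \ref{thprod}).

\item {\em Interpolation.} For distinct knots in the closed unit disc, the classical algorithm in the balanced order loses $O(\log(n\kappa))$ bits (Theorem \ref{thint}). The conditioning of the problem already accounts for $\log_2\kappa$ bits.

\item {\em Evaluation.} Let the knots lie in the closed unit disc, and let $G_*$ be the least growth factor of the remainders over all orders. In every order, a perturbation of one remainder at the level of the roundoff can be amplified by $G_*$ (Fact \ref{faforce}). In the balanced order the algorithm loses $O(\log(nG_*))$ bits (Theorem \ref{theval}). An explicit quantity $\Phi$, defined by the logarithmic potential of the knots, satisfies
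$$\tfrac17\Phi-O(\log n)\le \ln G_*\le \Phi+O(\log n).$$
For distinct knots we also have $G_*\le n^{O(1)}\sqrt\kappa$ (Theorem \ref{thgrowth}).

\item {\em Random knots.} For independent uniform knots on the unit circle, which is one of the two test distributions of \cite[Section 8.2]{P17}, we find the limit law of $n^{-1/2}\ln G_*$. Bit reversal attains the optimum asymptotically, including the constant (Theorem \ref{thrand}).
\end{itemize}

Apart from the order, we make one change to the textbook algorithms. In a polynomial division we perform each step of Newton's iteration twice. This affects only the results on evaluation and interpolation, and Remark \ref{reonce} gives the bound without it.

\subsection{Related works and our techniques}

The analyses of the tree algorithms in \cite{vdH08}, \cite{KS13}, and \cite{PT14} allow any order, and they require a number of guard bits that grows at least linearly with $n$. See \cite{KZ08} for a further study with experiments. Ritzmann \cite{R86} showed that evaluation needs little precision if all knots have modulus less than $1/(3n)$. To our knowledge, no earlier work optimizes the precision of these algorithms over the order of the knots.

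Pan \cite{P17}, Moroz \cite{M21}, and Imbach and Moroz \cite{IM23} achieve fast and accurate evaluation by other algorithms, which approximate a matrix or a polynomial to a prescribed tolerance. Our lower bounds show that for random knots no order of the classical algorithm can match them. For interpolation, our bound needs no hypothesis such as the hierarchical regularity of \cite{P17}, and our operation count does not depend on the accuracy.

Reordering is an old remedy in sequential computations. It has been applied to the parameters of Chebyshev's iteration \cite{LF71}, to Newton's interpolation with van der Corput and Leja orders \cite{FR89}, \cite{R90}, and to forming a polynomial from its roots \cite{CR03}. The usual computation of a Leja order takes quadratic time, and we know of no polynomial error bound for it that covers arbitrary complex roots.

Our main tool splits any set of knots in the unit disc into two halves whose exterior potentials differ by $O(\log n)$. In particular, every polynomial $l$ of degree $n$ has two factors of almost equal degrees such that the product of their norms is at most $n^{O(1)}\|l\|$. For a badly chosen pair of factors this ratio is exponential \cite{B92}. The closest results that we know concern entire functions: Azarin \cite{A73} and Yulmukhametov \cite{Y99} split them into factors of almost equal growth, and Yulmukhametov \cite{Y85} obtains logarithmic errors in approximating potentials by matching local moments. We combine this moment matching with the iterated rounding of Beck and Fiala \cite{BF81}, performed on a quadtree as in the Fast Multipole Method \cite{GR87}. We then organize the error analysis so that polynomial factors do not accumulate over the $\log n$ levels of the tree.

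Logarithmic potentials are a familiar tool for estimating Vandermonde condition numbers; see \cite{SU26} for recent results. Tucci and Whiting \cite{TW14} linked random Vandermonde matrices to the Brownian bridge and found the scale $\exp(\sqrt n)$, which reappears in our last theorem.

\subsection{Organization of our paper}

Part I (Section \ref{sdef}) fixes the algorithms and the model of rounding. Part II (Section \ref{sbal}) constructs balanced orders. Part III covers products (Section \ref{sprod}), the growth of remainders (Section \ref{sgrowth}), and evaluation and interpolation (Section \ref{seval}). It uses Part II only through Definition \ref{defbal} and Theorem \ref{thorder}. Part IV treats random knots and concludes the paper.

\bigskip
\noindent{\Large PART I: BACKGROUND}

\section{Definitions and auxiliary results}\label{sdef}

\subsection{Norms, knots, and orders}

Throughout, $n\ge2$, and $S=\{s_0,\dots,s_{n-1}\}$ is a set of complex knots, counted with multiplicities. For $A\subseteq S$ write
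$$l_A(x)=\prod_{s\in A}(x-s),\qquad f_A(x)=\prod_{s\in A}(1-sx),\qquad l=l_S,\qquad f=f_S.$$

For a polynomial $a$, let $\|a\|$ be the sum of the moduli of its coefficients, and let $|a|_\infty$ be its maximum modulus on the unit circle. Both norms are submultiplicative, and
$$|a|_\infty\le\|a\|\le(1+\deg a)|a|_\infty .$$
We use the $1$-norm for vectors and the induced norm for matrices. If the knots are distinct, then $V=(s_i^j)_{i,j=0}^{n-1}$ and $\kappa=\|V\|\,\|V^{-1}\|$. This is within a factor of $n$ of the spectral condition number.

\begin{definition}
An {\em order} of the knots is a binary tree of subsets of $S$. Its root is $S$, every node $v$ with $m\ge2$ knots is partitioned into children $v'$ and $v''$ with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ knots, and the leaves are single knots. We write $k(v)$ for the depth of $v$, with $k(S)=0$.
\end{definition}

\subsection{Three computational problems and their classical solution}

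We follow \cite[Chapters 9 and 10]{GG13}.

\medskip
\noindent{\bf Problem 1. Coefficients from the roots.} Compute $l$.

The algorithm forms $l_v=l_{v'}l_{v''}$, from the leaves to the root. Given scalars $c_s$, the same pass computes the {\em Lagrange sums}
\begin{equation}\label{eqlag}
P_v=\sum_{s\in v}c_s\frac{l_v(x)}{x-s}=P_{v'}l_{v''}+P_{v''}l_{v'} .
\end{equation}

\noindent{\bf Problem 2. Multipoint evaluation.} Given $p$ of degree less than $n$, compute $p(s)$ for all $s\in S$.

The algorithm sets $r_S=p$ and $r_v=r_u\bmod l_v$, where $u$ is the parent of $v$. The remainders at the leaves are the required values.

\medskip
\noindent{\bf Problem 3. Interpolation.} Given distinct knots and values $y_s$, compute $p$ of degree less than $n$ such that $p(s)=y_s$ for all $s\in S$.

The algorithm computes $l$, evaluates $l'$ at the knots, and outputs $P_S$ for $c_s=y_s/l'(s)$.
\medskip

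Products are computed with the FFT. To divide by $l_v$, we first compute a truncation of the power series $1/f_v$. One truncated product then gives the reversed quotient, and another gives the remainder. We extend an approximation $h$ to $1/f_v$ from $k$ terms to $k'\le2k$ terms by applying Newton's map
\begin{equation}\label{eqnewton}
h\mapsto h(2-f_vh)\bmod x^{k'}
\end{equation}
{\em twice}. In exact arithmetic the second application changes nothing. Each of the three algorithms uses $O(n\log^2n)$ operations.

\subsection{Rounding errors and the growth factor}\label{sround}

The inputs are exact. Every complex operation and every root of unity has relative error at most $\eps$, and there is no overflow or underflow. A hat marks a computed quantity. Coefficients known in advance, such as the leading coefficient of $l_v$, are set to their exact values.

We use the standard error bound for the FFT \cite[Chapter 24]{Hi02} in the following weak form. There is $\mu=n^{O(1)}$ such that, for $\mu\eps\le1$, a product $ab$ of polynomials of degree at most $n$ is computed with error at most $\mu\eps|a|_\infty|b|_\infty$, in either norm. For a sum of two products, the two bounds are added.

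\begin{definition}
For $A\subset S$ let $g(A)=\max_{0\le j<n}\|x^j\bmod l_A\|$. This is the norm of the map $p\mapsto p\bmod l_A$ on polynomials of degree less than $n$. The {\em growth factor} of an order is $G=\max_{v\ne S}g(v)$, and $G_*$ is its minimum over all orders.
\end{definition}

\begin{fact}\label{faforce}
For every order there are an input $p$ with $\|p\|=1$, a node $v$, and a perturbation of $r_v$ of norm $\eps\|r_v\|$ that changes an output of Problem 2 by $\eps G$, all other operations being exact. If the knots lie on the unit circle, the perturbation can be chosen to change each coefficient by a relative amount of at most $\eps$.
\end{fact}

\begin{proof}
Choose $p=x^j$ and $v$ such that $r_v=\sum a_kx^k$ has norm $G$, and add $\eps G$ to $a_0$. On the unit circle, fix $s\in v$ and instead add $\eps|a_k|\bar s^{\,k}$ to every $a_k$.
\end{proof}

\begin{example}
Let $S$ be the set of the $n$th roots of unity, $n=2^d\ge4$. In the natural order, one child $v$ of the root lies in the closed upper half-plane, so $|l_v(-\sqrt{-1})|\ge2^{n/4}$. Since $x^{n/2}\bmod l_v=x^{n/2}-l_v$, we obtain $G\ge2^{n/4}-1$. In the bit-reversed order every $l_v$ is a binomial and $G=1$. On the other hand, if all knots equal 1, then $G\ge2^{n/2}-1$ in every order.
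\end{example}

\bigskip
\noindent{\Large PART II: BALANCED ORDERS}

\section{Halving the potential of a set of knots}\label{sbal}

\subsection{Definition and the case of the unit circle}

\begin{definition}\label{defbal}
An order of knots lying in the closed unit disc is {\em $\beta$-balanced} if
\begin{equation}\label{eqbal}
\Big|\ln|f_v(x)|-2^{-k(v)}\ln|f(x)|\Big|\le\beta\ln n
\end{equation}
for every node $v$ and all $|x|\le e^{-1/n}$. An order of arbitrary knots is $\beta$-balanced if it becomes so when every knot $s$ with $|s|>1$ is replaced by $1/\bar s$.
\end{definition}

We will often use the inequality $1-e^{-1/n}\ge1/(2n)$.

\begin{theorem}\label{thcircle}
Sort knots on the unit circle by their arguments, and split every node into its knots in even and odd positions. This {\em bit-reversed order} is $9$-balanced.
\end{theorem}

\begin{proof}
A node $v$ of depth $k$ consists of the knots whose indices lie in one residue class modulo $2^k$. Let $e_i=1-2^{-k}$ for $s_i\in v$ and $e_i=-2^{-k}$ otherwise. All partial sums of the sequence $e_i$ have modulus less than 1.

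The left side of (\ref{eqbal}) is $|\sum_ie_i\phi(s_i)|$ for $\phi(s)=\ln|1-sx|$. Summation by parts bounds it by the maximum of $|\phi|$ on the unit circle plus the variation of $\phi$ around it. This is at most
$$\ln\frac1{1-|x|}+2\ln\frac{1+|x|}{1-|x|}\le3\ln(4n)\le9\ln n.\qedhere$$
\end{proof}

\subsection{Arbitrary knots}

\begin{lemma}\label{lehalf}
There is an absolute constant $\beta$ with the following property. For any set $A$ of $m\le n$ knots in the closed unit disc there are signs $\sigma_s=\pm1$ such that $|\sum_s\sigma_s|\le1$ and
$$\Big|\sum_{s\in A}\sigma_s\ln|1-sx|\Big|\le\beta\ln n\qquad\text{for }|x|\le e^{-1/n}.$$
Given the knots to $O(\log n)$ binary places, the signs can be computed in $O(m\log n)$ operations with integers of $O(\log n)$ bits.
\end{lemma}

The order of the bound is optimal, as the single knot $s=1$ shows.

\begin{proof}
By the maximum principle it suffices to consider $|x|=e^{-1/n}$. Put $z=1/x$. Then $\ln|1-sx|=\ln|z-s|-1/n$, and $1/n\le|z-s|\le3$ for all $|s|\le1$. So it suffices to bound $\sum\sigma_s\ln|z-s|$.

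Move each knot by at most $n^{-2}$ to a point of the closed unit disc on a dyadic grid of mesh $2^{-L}\le n^{-2}$, where $L=O(\log n)$. The function $\ln|z-s|$ is $n$-Lipschitz in $s$ on the disc, so any signed sum changes by at most 1. Remove pairs of equal points and give the two points of each pair opposite signs. We may now assume that the knots are distinct grid points.

\medskip
{\em The algorithm.} Subdivide $[-2,2)^2$ into half-open dyadic squares, down to the side $2^{-L}$. Give each knot a weight $w_s\in[-1,1]$, initially 0, and call the knot {\em free} while $|w_s|<1$. Let
$$a(s)=(1,\re s,\im s,\re s^2,\im s^2)\in\mathbb R^5 .$$
Visit the nonempty squares in the order of increasing side. At a square $Q$, repeat the following step as long as the vectors $a(s)$ of the free knots in $Q$ are linearly dependent: choose a linear dependence, and add a multiple of its coefficients to the weights, so that all of them stay in $[-1,1]$ and at least one more reaches $\pm1$.

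At most 5 knots of $Q$ are free when we leave $Q$, and so at most 20 are free when we enter it. Let $\nu_Q(s)$ be the total change of $w_s$ made at $Q$. Then
\begin{equation}\label{eqmom}
\sum_s|\nu_Q(s)|\le40,\qquad\sum_s\nu_Q(s)s^j=0\quad(j=0,1,2).
\end{equation}

After the last square we have $w=\sum_Q\nu_Q$, hence $\sum_sw_s=0$, and $b\le5$ knots are free. The weights of the other knots sum to an integer of modulus at most $b$. We keep these weights as signs and choose signs for the $b$ free knots so that $|\sum\sigma_s|\le1$. This last rounding changes the sum of logarithms by $O(\log n)$. It remains to bound
$$\sum_Q\sum_s\nu_Q(s)\ln|z-s| .$$
Call a square with center $c$ and side $\lambda$ {\em far} if $|z-c|\ge2\lambda$, and {\em near} otherwise. There are at most 25 near squares of each side.

\medskip
{\em Far squares.} Expand
$$\ln|z-s|=\ln|z-c|-\re\sum_{j\ge1}\frac1j\Big(\frac{s-c}{z-c}\Big)^j .$$
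By (\ref{eqmom}) the terms of degree at most 2 cancel, so $Q$ contributes $O((\lambda/|z-c|)^3)$. The centers of the squares of side $\lambda$ lie on a planar lattice of mesh $\lambda$. Therefore these contributions sum to $O(1)$ for each side, and to $O(\log n)$ in all.

\medskip
{\em Near squares.} Let $D_t$ be the open disc with center $z$ and radius $t$. We have
$$\ln|z-s|=\ln3-\int_{1/n}^3{\bf 1}[s\in D_t]\,\frac{dt}t .$$
Since every $\nu_Q$ has total mass zero, the near squares contribute
$$-\int_{1/n}^3\ \sum_{Q\ {\rm near}}\nu_Q(D_t)\,\frac{dt}t .$$
We claim that the sum under the integral is $O(1)$ for every $t$, and we prove this by considering three ranges of the side $\lambda$.

(a) A near square with $\lambda\le t/3$ lies in $D_t$, and so $\nu_Q(D_t)=0$.

(b) At most 50 near squares have $t/3<\lambda<t$, and each contributes at most 40.

(c) Every square with $\lambda\ge t$ that meets $D_t$ is near. Hence the sum over this range is the net change of the weights in $D_t$ after all squares of side less than $t$ have been visited. The largest such side is at least $t/2$. Only $O(1)$ squares of that side meet $D_t$, and each was left with at most 5 free knots. So only $O(1)$ weights in $D_t$ change afterwards, each by at most 2 in total.

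This proves the claim, and so the near squares contribute $O(\log n)$.

\medskip
{\em The cost.} There are $O(m\log n)$ nonempty squares. Each requires $O(1)$ rational operations, and distributing the knots among them takes $O(m\log n)$ steps. On leaving $Q$ we have $\sum_{s\in Q}w_sa(s)=0$, and the vectors of the free knots are independent. By Cramer's rule, the free weights are then ratios of integers of $O(\log n)$ bits. The bounded number of operations at the next square preserves this order of magnitude.
\end{proof}

\begin{theorem}\label{thorder}
Every set of $n$ complex knots has a $\beta$-balanced order, for the constant $\beta$ of Lemma \ref{lehalf}. After the knots have been reflected into the unit disc and rounded to $O(\log n)$ places, this order can be computed in $O(n\log^2n)$ operations with integers of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
Split every node according to the signs of Lemma \ref{lehalf}. A child $v$ of $u$ then satisfies $\big|\ln|f_v|-\frac12\ln|f_u|\big|\le\frac\beta2\ln n$. If $E_k$ is the maximum of the left side of (\ref{eqbal}) at depth $k$, then $E_0=0$ and $E_{k+1}\le\frac12E_k+\frac\beta2\ln n$. Hence $E_k\le\beta\ln n$ for all $k$. Each level of the tree costs $O(n\log n)$ operations.
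\end{proof}

From now on $\beta$ is a fixed constant, at least 9 and at least the constant of Lemma \ref{lehalf}, and {\em balanced} means $\beta$-balanced. All implied constants below depend only on $\beta$.

\bigskip
\noindent{\Large PART III: THE TREE ALGORITHMS\\[2pt] IN A BALANCED ORDER}

\section{Products and Lagrange sums}\label{sprod}

In this section the knots are arbitrary complex numbers, taken in a balanced order. Let $f_A^*$ denote the polynomial $f_A$ formed from the reflected knots of Definition \ref{defbal}, and write
$$M_A=\prod_{s\in A}\max(1,|s|),\qquad F=\max_{|x|=e^{-1/n}}|f_S^*(x)|,\qquad N_v=M_vF^{\,2^{-k(v)}} .$$
The numbers $N_v$ are exactly multiplicative: $N_v=N_{v'}N_{v''}$. The next lemma shows that they approximate the norms of the polynomials in the tree.

\begin{lemma}\label{lenorm}
Let $w_1,\dots,w_j$, $j\ge0$, be disjoint nodes contained in a node $v$, and let $B=v\setminus(w_1\cup\dots\cup w_j)$. Then
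$$|l_B|_\infty\le e\,n^{\beta(j+1)}\frac{N_v}{N_{w_1}\cdots N_{w_j}}\qquad\text{and}\qquad|l_v|_\infty\ge n^{-\beta}N_v .$$
\end{lemma}

\begin{proof}
For $|z|=1$ we have $|z-s|=|s|\,|z-1/\bar s|$, and so $|l_A|_\infty=M_A|f_A^*|_\infty$. For a polynomial of degree at most $n$, the ratio of its maximum on the unit circle to its maximum on $|x|=e^{-1/n}$ lies between 1 and $e$.

Apply (\ref{eqbal}) to $v,w_1,\dots,w_j$. On the smaller circle we obtain
$$\ln|f_B^*|\le\theta\ln|f_S^*|+(j+1)\beta\ln n,\qquad\theta=2^{-k(v)}-\sum_i2^{-k(w_i)} .$$
Here $\theta\ge0$, because the nodes $w_i$ are disjoint. Thus $|f_B^*|\le n^{\beta(j+1)}F^\theta$, which gives the first bound. For the second, apply (\ref{eqbal}) at a point where $|f_S^*|=F$.
\end{proof}

\begin{theorem}\label{thprod}
There is a constant $c$ such that, for any complex knots in a balanced order, any $\eps\le n^{-c}$, and every node $v$,
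$$\text{(i)}\quad\|\hat l_v-l_v\|\le n^c\eps\,\|l_v\|,\qquad\qquad
\text{(ii)}\quad\|\hat P_v-P_v\|\le n^c\eps\sum_{s\in v}|c_s|\,\Big\|\frac{l_v}{x-s}\Big\| .$$
\end{theorem}

\begin{proof}
Write $\zeta=9\mu n^{3\beta+1}\eps$, and choose $c$ so large that $\zeta\le1/40$.

(i) We prove by induction from the leaves that $|\hat l_v|_\infty\le3n^\beta N_v$. At a leaf this follows from Lemma \ref{lenorm}. At an internal node $w\subseteq v$, write $\hat l_w=\hat l_{w'}\hat l_{w''}+\delta_w$. By the induction hypothesis,
$$|\delta_w|_\infty\le9\mu\eps\,n^{2\beta}N_w .$$
Expanding the recursion gives the exact identity
\begin{equation}\label{eqexpand}
\hat l_v=\sum_{\mathcal A}\ l_{v\setminus\bigcup\mathcal A}\prod_{w\in\mathcal A}\delta_w ,
\end{equation}
where $\mathcal A$ ranges over the families of pairwise disjoint internal nodes contained in $v$. The empty family gives $l_v$. There are at most $n^j$ families of $j$ nodes, and by Lemma \ref{lenorm} each contributes at most $e\,n^\beta N_v(\zeta/n)^j$. Therefore
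$$|\hat l_v-l_v|_\infty\le2e\zeta\,n^\beta N_v .$$
Since $e(1+2\zeta)<3$, this completes the induction. Part (i) follows because $N_v\le n^\beta|l_v|_\infty$.

(ii) For $w\subseteq v$, let $K_{v,w}$ be the exact product of the computed polynomials $\hat l_u$ over the nodes $u$ that branch off the path from $v$ down to $w$. Expand these factors by (\ref{eqexpand}), and apply Lemma \ref{lenorm} with $w$ as one more removed node. We obtain
$$\Big|\frac{l_v}{l_w}\Big|_\infty\le e\,n^{2\beta}\frac{N_v}{N_w},\qquad
\Big|K_{v,w}-\frac{l_v}{l_w}\Big|_\infty\le2e\zeta\,n^{2\beta}\frac{N_v}{N_w},$$
and so $|K_{v,w}|_\infty\le3n^{2\beta}N_v/N_w$.

Write $T_v=\sum_{s\in v}|c_s|/N_{\{s\}}$. We prove by induction that $|\hat P_v|_\infty\le3n^{2\beta}N_vT_v$, which is clear at the leaves. Let $\gamma_w$ be the rounding error committed in (\ref{eqlag}) at an internal node $w\subseteq v$. By the induction hypothesis, $|\gamma_w|_\infty\le9\mu\eps\,n^{3\beta}N_wT_w$. Furthermore,
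$$\hat P_v=\sum_{s\in v}c_sK_{v,\{s\}}+\sum_w\gamma_wK_{v,w}.$$
The second sum has fewer than $n$ terms, and hence
$$|\hat P_v-P_v|_\infty\le(2e+3)\zeta\,n^{2\beta}N_vT_v .$$
Since $|P_v|_\infty\le e\,n^{2\beta}N_vT_v$ and $e+(2e+3)\zeta<3$, the induction is complete. Finally, Lemma \ref{lenorm} gives
$$\frac{N_v}{N_{\{s\}}}\le e\,n^{2\beta}\frac{|l_v|_\infty}{|x-s|_\infty}\le e\,n^{2\beta}\Big|\frac{l_v}{x-s}\Big|_\infty,$$
and part (ii) follows.
\end{proof}

The coefficients of $l$ can be as large as $2^n$ for knots in the unit disc, as observed in \cite[Section 3.3]{P17}. A small {\em absolute} error then requires about $n$ bits. Theorem \ref{thprod} shows that an error small relative to $\|l\|$ never requires more than $O(\log n)$ guard bits.

\section{The least growth of the remainders}\label{sgrowth}

In Sections \ref{sgrowth} and \ref{seval} the knots lie in the closed unit disc.

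\subsection{Remainders and the oscillation of the potential}

\begin{definition}
For $A\subseteq S$ and $\tau\ge1$, let $W_A(\tau)$ be the maximum minus the minimum of $\ln|f_A|$ on the circle $|x|=e^{-\tau/n}$. Write $W=W_S$ and
$$\Phi=\min_{\tau\ge1}\Big(\tau+\tfrac12W(\tau)\Big).$$
\end{definition}

The function $\ln|f_A|$ is harmonic in the open unit disc and vanishes at 0. Hence $W_A$ is nonincreasing, and $|\ln|f_A||\le W_A(\tau)$ on the above circle. Also $W_{A\cup B}\le W_A+W_B$ for disjoint $A$ and $B$.

Fix a set $A$ of $m\ge1$ knots. Write $1/f_A=\sum_kh_kx^k$ and $R_j=x^j\bmod l_A$. For $j\ge m$ the quotient of $x^j$ by $l_A$ is $q_j=\sum_{k\le j-m}h_kx^{j-m-k}$. Consequently
\begin{equation}\label{eqrec}
R_j=xR_{j-1}-h_{j-m}l_A\qquad(j\ge m).
\end{equation}
In particular, $h_k$ is the coefficient of $x^{m-1}$ in $R_{k+m-1}$. Let $Z$ denote multiplication by $x$ modulo $l_A$.

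\begin{lemma}\label{leosc}
(i) If $m<n$ and $\tau\ge1$, then each of $g(A)$, $\|l_A\|$, and $\|1/f_A\bmod x^n\|$ is at most $n^2e^{\tau+W_A(\tau)}$.

(ii) If $m\le\lceil n/2\rceil$ and $\tau\ge6\ln g(A)+1$, then $W_A(\tau)\le\ln(6n\,g(A))$.
\end{lemma}

\begin{proof}
(i) Let $a$ and $b$ be the maxima of $|f_A|$ and $|1/f_A|$ on $|x|=e^{-\tau/n}$. Then $a,b\ge1$ and $ab=e^{W_A(\tau)}$. Cauchy's estimates give $\|l_A\|\le n\,e^{\tau m/n}a$ and $|h_k|\le e^{\tau k/n}b$. This bounds the last two quantities. For $m\le j<n$ the product $q_jl_A$ is monic of degree $j$, and so
$$\|R_j\|\le\|q_j\|\,\|l_A\|\le n^2e^\tau ab .$$
For $j<m$ we have $\|R_j\|=1$.

(ii) Write $g=g(A)\ge1$ and $H=\max_{k<n-m}|h_k|\ge1$. Equation (\ref{eqrec}) gives $H\|l_A\|\le2g$.

We must also bound the coefficients $h_k$ for $k\ge n-m$, which the algorithm never uses. For $0\le j\le n-m$ we have $\|Z^j\|=\max_{i<m}\|R_{i+j}\|\le g$. Since $n-m\ge n/3$, it follows for $k\ge n-m$ that
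$$|h_k|\le\|Z^k\|\le g^{\lceil k/(n-m)\rceil}\le g^{6k/n}.$$
On the circle $|x|=e^{-\tau/n}$ we therefore have
$$|1/f_A|\le nH+\sum_{k\ge0}e^{-k/n}\le3nH,\qquad|f_A|\le\|l_A\| .$$
The product of these two bounds is at most $6ng$.
\end{proof}

\subsection{Near-optimality of a balanced order}

\begin{theorem}\label{thgrowth}
Let the knots lie in the closed unit disc.

(i) The growth factor of every order satisfies
\begin{equation}\label{eqlower}
W(6\ln G+1)\le2\ln(6nG),\qquad\text{and hence}\qquad e^\Phi\le6e\,n\,G^7 .
\end{equation}

(ii) In a balanced order, $G\le\Gamma$ for $\Gamma=n^{2\beta+2}e^\Phi$. The same number bounds $\|l_v\|$ and $\|1/f_v\bmod x^n\|$ for all $v\ne S$.

(iii) If the knots are distinct, then $\|l\|\le2\kappa$ and $W(1)\le\ln(4n\kappa)$. In particular, a balanced order has $G\le\Gamma\le n^{O(1)}\sqrt\kappa$.
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{leosc}(ii) to both children of the root, with $\tau=6\ln G+1$, and add the two bounds. Then use this $\tau$ in the definition of $\Phi$.

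(ii) For $v\ne S$, inequality (\ref{eqbal}) gives $W_v(\tau)\le\frac12W(\tau)+2\beta\ln n$. Apply Lemma \ref{leosc}(i) at the value of $\tau$ that defines $\Phi$.

(iii) For $A=S$ we have $Z=V^{-1}\diag(s_i)V$, and so $\|R_j\|\le\|Z^j\|\le\kappa$ for all $j$. Equation (\ref{eqrec}) gives $|h_k|\,\|l\|\le2\kappa$ for all $k\ge0$, and $h_0=1$. Multiply by $e^{-k/n}$ and sum over $k$ to obtain $e^{W(1)}\le4n\kappa$.
\end{proof}

The theorem tells us exactly when reordering removes exponential growth.

\begin{corollary}
For a sequence of knot sets in the closed unit disc with $n\to\infty$, we have $\ln G_*=o(n)$ if and only if $\frac1n\sum_is_i^k\to0$ for every fixed $k\ge1$.
\end{corollary}

\begin{proof}
By Theorems \ref{thorder} and \ref{thgrowth}, the first condition is equivalent to $\Phi=o(n)$. Write $\pi_k=\sum_is_i^k$. Then $|\pi_k|\le n$ and $\ln|f(x)|=-\re\sum_k\pi_kx^k/k$.

If every $\pi_k$ is $o(n)$, then $W(tn)=o(n)$ for every fixed $t>0$, and so $\Phi=o(n)$. Conversely, by estimating a Fourier coefficient we obtain $|\pi_k|e^{-k\tau/n}\le2kW(\tau)$. If $\Phi=o(n)$, apply this at the minimizing $\tau$, where both $\tau$ and $W(\tau)$ are $o(n)$.
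\end{proof}

\section{Rounding errors of evaluation and interpolation}\label{seval}

\subsection{Multipoint evaluation}

\begin{theorem}\label{theval}
There is a constant $c$ with the following property. For knots in the closed unit disc, taken in a balanced order, and for $\eps\le(nG_*)^{-c}$, the algorithm for Problem 2 computes every value $p(s)$ with error at most $(nG_*)^c\,\eps\,\|p\|$.
\end{theorem}

\begin{proof}
Theorem \ref{thgrowth} gives $n\le\Gamma\le n^{O(1)}G_*^7$. So it suffices to prove the bound $\Gamma^{O(1)}\eps\|p\|$ when $1/\eps$ exceeds a sufficiently large fixed power of $\Gamma$.

\medskip
{\em The divisors.} Fix $v\ne S$. By Theorem \ref{thprod}, $\|\hat f_v-f_v\|\le n^{O(1)}\Gamma\eps$. The Neumann series modulo $x^n$ then gives
$$\|(1/\hat f_v-1/f_v)\bmod x^n\|\le2\Gamma^2\|\hat f_v-f_v\|\le\Gamma^{O(1)}\eps .$$
In particular, $\Lambda=2\Gamma$ bounds both $\|\hat f_v\|$ and $\|1/\hat f_v\bmod x^n\|$.

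\medskip
{\em The reciprocals.} Let $\delta=\Gamma^{O(1)}\eps$ bound the rounding error of one step (\ref{eqnewton}) applied to a polynomial of norm at most $\Lambda+1$. We may assume that $49\Lambda^5\delta\le1$. We show that after every double step the iterate is within $2\delta$ of the corresponding truncation of $1/\hat f_v$. The initial iterate $h=1$ is exact.

Suppose that $h$ has $k$ terms and error $\eta\le2\delta$. We use the identity
$$1/\hat f_v-h(2-\hat f_vh)=\hat f_v\,(1/\hat f_v-h)^2 .$$
Modulo $x^{k'}$, the difference $1/\hat f_v-h$ is the sum of a polynomial of norm $\eta$ and a multiple of $x^k$ of norm at most $\Lambda$. The square of the latter vanishes modulo $x^{k'}$. So after the first step the error is at most
$$\Lambda(2\Lambda\eta+\eta^2)+\delta\le7\Lambda^2\delta\le1 .$$
By the same identity, after the second step it is at most $\Lambda(7\Lambda^2\delta)^2+\delta\le2\delta$, as required.

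\medskip
{\em The remainders.} Given the reciprocal, a division consists of two truncated products and a subtraction. Hence, if $u$ is the parent of $v$, then
$$\hat r_v=(\hat r_u\bmod l_v)+\delta_v,\qquad\deg\delta_v<|v|,\qquad\|\delta_v\|\le\Gamma^{c_1}\eps\,\|\hat r_u\|$$
for a constant $c_1$. Since $l_v$ divides the polynomials of all ancestors of $v$,
$$\hat r_v=\Big(p+\sum_w\delta_w\Big)\bmod l_v ,$$
where $w$ ranges over the nodes on the path from the root to $v$, the root excluded. Thus $\|\hat r_v\|\le\Gamma(\|p\|+\sum_w\|\delta_w\|)$. If $2n\Gamma^{c_1+1}\eps\le1$, induction from the root gives $\|\hat r_v\|\le2\Gamma\|p\|$ for all $v$.

At a leaf $\{s\}$ the output error is $\sum_w\delta_w(s)$. Since $|s|\le1$, its modulus is at most $2n\Gamma^{c_1+1}\eps\|p\|$.
\end{proof}

\begin{remark}\label{reonce}
If each Newton step is performed only once, the above estimate loses a factor of $O(\Lambda^2)$ per step. Theorem \ref{theval} and Theorem \ref{thint} below then hold with an exponent $O(\log n)$ in place of $c$.
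\end{remark}

\subsection{Interpolation}

\begin{theorem}\label{thint}
There is a constant $c$ with the following property. For distinct knots in the closed unit disc, taken in a balanced order, and for $\eps\le(n\kappa)^{-c}$, the algorithm for Problem 3 outputs $\hat p$ such that
$$\|\hat p-p\|\le(n\kappa)^c\,\eps\,\|p\| .$$
\end{theorem}

\begin{proof}
By Theorem \ref{thgrowth}(iii), $\|l\|\le2\kappa$ and $G_*\le n^{O(1)}\sqrt\kappa$. So Theorems \ref{thprod}(i) and \ref{theval} show that the values $l'(s)$ are computed with absolute errors at most $(n\kappa)^{O(1)}\eps$.

The columns of $V^{-1}$ are the coefficient vectors of the polynomials $l(x)/((x-s)l'(s))$. Their leading coefficients give $1/|l'(s)|\le\|V^{-1}\|\le\kappa$. Hence the scalars $c_s=y_s/l'(s)$ are computed with relative errors at most $(n\kappa)^{O(1)}\eps$. Moreover,
$$\sum_s|c_s|\,\Big\|\frac l{x-s}\Big\|\le\|V^{-1}\|\sum_s|y_s|\le\kappa\|p\| .$$
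This bounds the effect of the errors in the $c_s$ on the Lagrange sum. Together with Theorem \ref{thprod}(ii), it also bounds the error of computing that sum.
\end{proof}

\bigskip
\noindent{\Large PART IV: RANDOM KNOTS AND CONCLUSIONS}

\section{Random knots on the unit circle}

Let $B$ be a standard Brownian bridge on $[0,1]$, and let $\mathcal K=\max B-\min B$. This random variable has Kuiper's distribution \cite{K60},
$$\Pr(\mathcal K>y)=2\sum_{k\ge1}(4k^2y^2-1)e^{-2k^2y^2}\qquad(y>0).$$

We use the following consequence of the theorem of Koml\'os, Major, and Tusn\'ady \cite{KMT75}. Let $F_n$ be the empirical distribution function of $n$ independent uniform points of $[0,1]$. On a suitable probability space there are Brownian bridges $B_n$ such that, for an absolute constant $C$ and with probability tending to 1,
\begin{equation}\label{eqkmt}
\sup_t\big|n(F_n(t)-t)-\sqrt n\,B_n(t)\big|\le C\ln n .
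\end{equation}

\begin{theorem}\label{thrand}
Let the knots be independent and uniform on the unit circle, and let $G_{\rm br}$ be the growth factor of the bit-reversed order. As $n\to\infty$,
$$\frac1{\sqrt n}\Big(\ln G_*,\ \ln G_{\rm br},\ \tfrac12\ln\kappa\Big)\longrightarrow\frac\pi2\,(\mathcal K,\mathcal K,\mathcal K)\qquad\text{in distribution.}$$
In particular, the exponent $1/2$ of $\kappa$ in Theorem \ref{thgrowth}(iii) cannot be decreased.
\end{theorem}

\begin{proof}
In this proof ${\rm i}=\sqrt{-1}$, and all estimates hold with probability tending to 1. Write the knots as $e^{2\pi{\rm i}t_j}$, and let $\phi_x(t)=\ln|1-xe^{2\pi{\rm i}t}|$. This function has mean zero, and its variation is $O(\log n)$ for $|x|\le e^{-1/n}$. Integration by parts and (\ref{eqkmt}) give, uniformly for these $x$,
$$\ln|f(x)|=\sqrt n\,Y_n(x)+O(\log^2n),\qquad Y_n(x)=\int_0^1\phi_x\,dB_n=-\re\sum_{k\ge1}\frac{Z_k}kx^k .$$
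Here $Z_k=\int_0^1e^{2\pi{\rm i}kt}dB_n(t)$ are independent standard complex Gaussian variables.

The harmonic extension of $B_n-\int_0^1B_n$ from the circle to the disc is
$$\frac1\pi\re\sum_{k\ge1}\frac{\overline{Z_k}}{{\rm i}k}x^k .$$
The sequences $(-Z_k)$ and $(\overline{Z_k}/{\rm i})$ have the same distribution. So $Y_n$ is distributed as $\pi$ times this extension. In particular, it extends continuously to the closed disc, and its oscillation $O_n$ on the unit circle is distributed as $\pi\mathcal K$. The distribution of $Y_n$ does not depend on $n$, and therefore
\begin{equation}\label{eqtwo}
n^{-1/2}W(1)-O_n\to0\qquad\text{and}\qquad n^{-1/2}W(n^{3/4})-O_n\to0
\end{equation}
in probability.

Theorems \ref{thcircle} and \ref{thgrowth}(ii) give
$$\ln G_*\le\ln G_{\rm br}\le\tfrac12W(1)+O(\log n).$$
By (\ref{eqtwo}) this implies $6\ln G_*+1\le n^{3/4}$. Since $W$ is nonincreasing, (\ref{eqlower}) now gives
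$$\ln G_*\ge\tfrac12W(n^{3/4})-\ln(6n).$$
Together with (\ref{eqtwo}), these bounds prove the claim for the first two coordinates.

For the third, Theorem \ref{thgrowth}(iii) gives $\ln\kappa\ge W(1)-\ln(4n)$. To prove the converse bound, write $r=e^{-1/n}$ and note that
$$\kappa=n\max_j\frac{\|l/(x-s_j)\|}{|l'(s_j)|},\qquad\Big\|\frac l{x-s_j}\Big\|\le n\|l\|\le e\,n(n+1)\max_{|x|=r}|f(x)| .$$
For $|u|=1$ we have $|1-ru|^2\le n^{-2}+|1-u|^2$. Hence
$$\ln|f(r\bar s_j)|\le\ln|l'(s_j)|+\frac12\sum_{k\ne j}\ln\Big(1+\frac1{n^2|s_j-s_k|^2}\Big).$$
By union bounds, all gaps between the knots exceed $n^{-3}$, and every arc of length $1/n$ contains $O(\log n)$ knots. So the last sum is $O(\log^2n)$ for all $j$. Thus $\ln\kappa\le W(1)+O(\log^2n)$, and the theorem follows from (\ref{eqtwo}).
\end{proof}

\begin{remark}
One may try to avoid the growth by splitting the knots into $q$ groups, each of size at most $\lceil n/2\rceil$, and reducing $p$ separately for each group. Let $g$ be the largest of the values $g(A)$ over the groups. By Lemma \ref{leosc}(ii),
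$$W(6\ln g+1)\le q\ln(6ng).$$
For random knots, (\ref{eqtwo}) then shows that $q\ln(6ng)$ is at least of order $\sqrt n$ in probability, however the groups are chosen. So logarithmic precision requires on the order of $\sqrt n/\log n$ or more separate reductions of $p$.
\end{remark}

\section{Conclusions}

The instability of the classical tree algorithms has two sources. The first is an uneven division of the potential of the knots between the branches of the tree. A balanced order removes it at no asymptotic cost. The product tree then loses logarithmically many bits, and interpolation needs guard bits in proportion to $\log(n\kappa)$.

The second source is the oscillation of the potential of the whole set of knots, which no order can change. Evaluation is a well-conditioned problem in the unit disc, and yet this oscillation forces the remainders to grow, by a factor $\exp(\Theta(\sqrt n))$ for random knots on the circle. For such knots, different algorithms like those of \cite{P17} and \cite{M21} are needed in order to work at low precision.

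Our results are asymptotic. We have not optimized the exponents $\beta$ and $c$, and we have run no numerical tests. We leave open whether the factor 7 in Theorem \ref{thgrowth} can be replaced by 1 for a suitable fast ordering, and how the best pair of orders behaves for a Cauchy matrix with two arbitrary sets of knots.

\end{document}
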